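\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\eps}{\epsilon}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Learning the Fermi-Hubbard Model with On-Site Gaussian Control:\\ Worst-Case Time Is Linear in the Degree at High Precision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines how the worst-case cost of learning the Fermi-Hubbard model to high precision depends on the degree $d$ of the hopping graph, when the gates inserted during the evolution are on-site Gaussian unitaries. Initial states, final measurements, pulse rates and classical adaptivity are unrestricted, but no quantum memory is kept between experiments. Each coefficient can be learned to precision $\eps$, with constant success probability, in total evolution time $\mathcal O(d/\eps)$. For $\eps\le 1/(48d^2)$, we prove that time $\Omega(d/\eps)$ is necessary on every $d$-regular graph of girth at least $d$. At the same precision, we prove a lower bound $\tilde\Omega(d^{3/5}/\eps)$ on every $d$-regular graph with at most $e^d$ sites. This covers all-to-all hopping, where a gap to the upper bound remains.
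\end{abstract}

\section{Introduction}

Hamiltonian learning is the problem of recovering the couplings of a quantum system from its dynamics. Its cost is usually measured by the total evolution time, and the best possible dependence on the precision $\eps$ is the Heisenberg scaling $\eps^{-1}$. Huang, Tong, Fang and Su \cite{HTFS} reached this scaling for many-body spin systems by \emph{reshaping} the Hamiltonian with random single-site pulses.

Ni, Li and Ying \cite{NLY} carried this approach over to the Fermi-Hubbard model. The only gates they insert during the evolution are on-site phase rotations. These are local energy shifts, which are among the least demanding controls on a Fermionic platform \cite{KZMK}. Their evolution time $\tilde{\mathcal O}(\eps^{-1})$ is independent of the number $N$ of sites. However, the protocol runs through up to $4d^2+1$ color classes on a graph of degree $d$, and they ask how small the dependence on $N$ can be for long-range models. Mirani and Hayden \cite{MH} treat complex hopping on bounded-degree graphs, using pulses that also couple pairs of sites.

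The known lower bounds do not tell how far the factor $d^2$ can be reduced. Some apply when control is absent, weak, or limited to few gates \cite{DOS,ZG,BZMT,LHY}. Others involve the number of rounds of interaction \cite{CLS}, and so do not bound the time when pulses can be arbitrarily frequent. The closest result is due to Shin and Tong \cite{ST}. Under arbitrary control, they show that learning an $s$-sparse $k$-local qubit Hamiltonian to small $\ell_2$ error $\delta$ takes time $\Omega_k(s^{1-1/(2k)}/\delta)$. For all-to-all two-body couplings and error $\eps$ per coefficient, this is $\sqrt N/\eps$, which grows as the square root of the degree.

In this paper, we show that on-site Gaussian control of Fermions obeys a stronger limit. A small change to the protocol of \cite{NLY} lowers $d^2$ to $d$. Our main result is that, at high precision, this is optimal up to an absolute constant on regular graphs of girth at least $d$. On regular graphs with $d\ge\log N$, including the complete graph, we obtain the exponent $3/5$. To our knowledge, these are the first Heisenberg-scale lower bounds for this model that grow faster than $\sqrt d$.

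The underlying fact is a sum rule. On a tree, the total long-time sensitivity to the $d$ hoppings at a site is at most a constant times that of one isolated bond, whatever pulses are applied. The proof uses the familiar principle that a perturbation which only rotates the basis has a bounded effect \cite{DOS}. When the rotation commutes with the control, Li, He and Yang \cite{LHY} call this signal cleaning. A hopping amplitude cannot be cleaned in this way, since each one is learnable at the Heisenberg limit. We clean the bond \emph{current} instead, and show that the remainders share one budget among all bonds at the site.

\section{Main results}

\subsection{Preliminaries and notations}

Let $G=(V,E)$ be a known simple graph with $N$ sites, maximum degree $d$ and girth $g$. The Hamiltonian is
\begin{equation}\label{eq:H}
H=-\sum_{\{i,j\}\in E}\ \sum_{\sigma\in\{\uparrow,\downarrow\}}h_{ij}\,(c_{i\sigma}^\dagger c_{j\sigma}+c_{j\sigma}^\dagger c_{i\sigma})+\sum_{i}\xi_i\,n_{i\uparrow}n_{i\downarrow},
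\end{equation}
with unknown $h_{ij},\xi_i\in[-1,1]$. We write $\|\cdot\|$ for the operator norm and $\Fn{\cdot}$ for the Frobenius norm. Logarithms are natural, and $C$ is an absolute constant that may change from line to line.

An \emph{on-site layer} is a product $\prod_i e^{\ii Q_i}$, where $Q_i$ is a Hermitian quadratic form in the creation and annihilation operators of site $i$. This includes phase rotations, spin rotations and on-site pair creation. An \emph{experiment} prepares an arbitrary state of the system and a finite-dimensional ancilla. While the ancilla is idle, it applies
\[
S_r\,e^{-\ii Ht_r}\,S_{r-1}\cdots S_1\,e^{-\ii Ht_1}\,S_0
\]
with on-site layers $S_l$ and times $t_l\ge0$. It then performs an arbitrary joint measurement with finitely many outcomes and keeps only the outcome. Its duration is $t=\sum_l t_l$.

An \emph{on-site protocol} performs a bounded number of experiments, each chosen from earlier outcomes and private randomness. Its \emph{total evolution time} $T$ is the largest possible sum of their durations. Neither experiments nor gates are charged. The protocol of \cite{NLY} is of this type.

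Our hard instances have $\xi=0$, so we use the free-Fermion formalism \cite{Bravyi}. Let $\gamma_1,\dots,\gamma_{4N}$ be the Majorana operators, four per site. For a real antisymmetric matrix $K$, put $\hat K=\frac{\ii}{4}\sum_{a,b}K_{ab}\gamma_a\gamma_b$. The norm of $\hat K$ is one quarter of the trace norm of $K$, so
\begin{equation}\label{eq:hatnorm}
\|\hat K\|\le\tfrac12\sqrt N\,\Fn{K}.
\end{equation}
For $\xi=0$ we have $H=\widehat{A(h)}$, where
\[
A(h)=\sum_{e\in E}h_eM_e,\qquad M_{\{i,j\}}=(|i\rangle\langle j|+|j\rangle\langle i|)\otimes J,
\]
and $J$ is a fixed orthogonal antisymmetric $4\times4$ matrix. Note that $\Fn{M_e}^2=8$ and $\|\hat M_e\|=2$.

An on-site layer acts on the Majorana operators by a block-diagonal orthogonal matrix with $4\times4$ blocks. A \emph{schedule} of duration $t$ is a piecewise constant family $(O_s)_{0\le s\le t}$ of such matrices. Set $M_e(s)=O_s^TM_eO_s$ and $A_s=\sum_eh_eM_e(s)$. We move all layers of an experiment to the end and absorb them into the measurement. The remaining evolution $U_s$, and its action $U_s^\dagger\gamma U_s=W_s\gamma$ on Majorana operators, satisfy
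\[
\ii\dot U_s=\hat A_sU_s,\qquad \dot W_s=A_sW_s,\qquad U_0=I,\quad W_0=I
\]
for some schedule. With $\partial_e=\partial/\partial h_e$, Duhamel's formula gives
\begin{equation}\label{eq:K}
K_e:=W_t^T\partial_eW_t=\int_0^tW_s^TM_e(s)W_s\,ds,\qquad \partial_eU_t=-\ii U_t\hat K_e .
\end{equation}
We call $F=\sum_e\Fn{K_e}^2$ the \emph{sensitivity} of the schedule at $h$. We say that $h$ satisfies the \emph{$(\kappa,\tau)$ sum rule} if
\[
F\le\kappa N\tau^2\quad\text{for every schedule of duration }\tau .
\]
The schedule may depend on $h$. Since $\Fn{K_e}^2\le8\tau^2$, the sum rule always holds with $\kappa=4d$.

\subsection{Main algorithm and theoretical results}

The upper bound comes from one change to \cite{NLY}: the two ends of a selected edge receive the same random phase. Selected edges then only need to form a matching. Edge colorings are a standard scheduling device in Hamiltonian simulation \cite{WJB}, and we include the algorithm to show that our lower bound is attained.

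\begin{algorithm}[ht]
\caption{Hubbard learning by reshaping onto matchings}
\label{alg}
\begin{algorithmic}[1]
\STATE Partition $E$ into at most $d+1$ matchings (Vizing's theorem), and add the empty matching.
\FOR{each matching}
\STATE Let the blocks $B$ be the matched pairs and the unmatched sites.
\STATE Between short evolutions, insert $\prod_B\prod_{i\in B}e^{-\ii\theta_B(n_{i\uparrow}+n_{i\downarrow})}$ with fresh independent uniform angles $\theta_B$.
\STATE Run robust phase estimation on all blocks in parallel. Pairs give $\hat h_{ij}$, and the empty matching gives all $\hat\xi_i$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}
(Informal) Let $G$ be $d$-regular and $\eps\le1/(48d^2)$. The least total evolution time of an on-site protocol that estimates each coefficient of \eqref{eq:H} to precision $\eps$ with probability $2/3$ is
\begin{itemize}
\item $\mathcal O(d/\eps)$ and $\Omega\big(\sqrt{d\min\{d,g\}}/\eps\big)$ for every $G$;
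\item $\Theta(d/\eps)$ if $g\ge d$;
\item $\Omega\big(d^{3/5}(\log d)^{-1/10}/\eps\big)$ if $d\ge\log N$.
\end{itemize}
All implied constants are absolute.
\end{theorem}

The formal statement is Theorem~\ref{thm:main}. Regular graphs of every degree $d\ge2$ and arbitrarily large girth exist \cite{ES}, so the worst case over graphs of degree $d$ is $\Theta(d/\eps)$. As in \cite{NLY}, success is required for each coefficient separately. The lower bounds therefore do not come from a union bound over many sites.

\section{Method description}

We first prove a sum rule on trees and transfer it to graphs of large girth. We then obtain a weaker sum rule on graphs of large degree, using random hoppings. Finally, we show that a sum rule limits the information gained per unit time, for arbitrary initial states and adaptive protocols.

\subsection{Tree case}

Let $\Pi_i$ be the rank-four projector onto the Majorana coordinates of site $i$.

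\begin{lemma}\label{lem:tree}
Suppose that the edges with $h_e\ne0$ form a forest, and that $\frac12\le|h_{ij}|\le1$ for all neighbors $j$ of a site $i$. Then every schedule of duration $\tau$ satisfies
\[
\sum_{j\sim i}\Fn{K_{ij}}^2\le64\sqrt d\,\tau+16\tau^2 .
\]
\end{lemma}

\begin{proof}
Put $B_j(s)=\Pi_iM_{ij}(s)\Pi_j$. Then $M_{ij}(s)=B_j-B_j^T$, with $\|B_j\|=1$ and $\Fn{B_j}=2$. Let $X_j=\int_0^\tau W_s^TB_j(s)W_s\,ds$. We have $K_{ij}=X_j-X_j^T$, and hence
\begin{equation}\label{eq:split}
\Fn{K_{ij}}^2=\Fn{X_j+X_j^T}^2-4\tr X_j^2 .
\end{equation}

The first term is an integrated current. Remove $i$ from the forest, and let $P_j$ project onto the component containing $j$. These projectors are mutually orthogonal. The only edge leaving that component is $\{i,j\}$, so
\[
\frac{d}{ds}W_s^TP_jW_s=W_s^T[P_j,A_s]W_s=-h_{ij}W_s^T(B_j+B_j^T)W_s .
\]
Therefore $h_{ij}(X_j+X_j^T)=P_j-W_\tau^TP_jW_\tau$. Define
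\[
\Phi(s)=\sum_j\Fn{P_j-W_s^TP_jW_s}^2=2\sum_j\tr(P_j-P_jW_s^TP_jW_s).
\]
By the Cauchy--Schwarz inequality and the orthogonality of the $P_j$,
\[
\dot\Phi=4\sum_jh_{ij}\tr(P_jW_s^TB_jW_s)\le8\sum_j\Fn{\Pi_iW_sP_j}\le8\sqrt d\,\Fn{\Pi_iW_s}=16\sqrt d .
\]
Thus $\sum_j\Fn{X_j+X_j^T}^2\le4\Phi(\tau)\le64\sqrt d\,\tau$.

For the second term, write $R=W_sW_{s'}^T$. Then
\[
\tr X_j^2=\int_0^\tau\!\!\int_0^\tau\tr\big(B_j(s)RB_j(s')R^T\big)\,ds\,ds' .
\]
The integrand has absolute value at most $\Fn{\Pi_jR\Pi_i}\Fn{\Pi_jR^T\Pi_i}$. The sum of these bounds over $j$ is at most $\Fn{R\Pi_i}\Fn{R^T\Pi_i}=4$. Hence $\sum_j|\tr X_j^2|\le4\tau^2$, and \eqref{eq:split} gives the claim.
\end{proof}

\begin{remark}\label{rem:cancel}
An isolated bond without pulses has $\Fn{K_e}^2=8\tau^2$. At long times, the $d$ bonds at a site are thus worth at most two isolated bonds. The restriction to on-site control is essential. A control that cancels the estimated hopping, as in \cite{DOS,BLMT}, keeps $W_s$ close to $I$, and the same sum is then close to $8d\tau^2$.
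\end{remark}

\subsection{Large-girth case}

\begin{lemma}\label{lem:girth}
Let $G$ be $d$-regular with $d\ge2$, and let $\ell=\min\{d,g\}$. Every $h$ with $\frac12\le|h_e|\le1$ for all $e$ satisfies the $(Cd/\ell,\tau)$ sum rule, where $\tau=\ell/(32\sqrt d)$.
\end{lemma}

\begin{proof}
For $g<14$ the trivial value $\kappa=4d$ suffices. Otherwise, put $L=\sqrt d\,\tau=\ell/32$ and $R=\lfloor g/2\rfloor-2$, so that $R-1\ge g/4\ge8L$. Fix a site $i$. The ball of radius $R+1$ around $i$ induces a tree. Let $h'$ be the restriction of $h$ to the ball of radius $R$. Define $A'_s$, $W'_s$ and $K'_e$ from $h'$ with the same schedule.

Orient the tree away from $i$. The part of $A'_s$ that maps parents to children has norm at most $\sqrt d$, because distinct parents have disjoint sets of children. Hence $\|A'_s\|\le2\sqrt d$. Among the rows of $A_s-A'_s$ indexed by the ball of radius $R$, only those on its boundary are nonzero. For the same reason, they form a matrix of norm at most $\sqrt d$.

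Let $v$ be $i$ or one of its neighbors. Duhamel's formula reads
\[
\Pi_v(W_s-W'_s)=\int_0^s\Pi_vW'_s(W'_r)^T(A_r-A'_r)W_r\,dr .
\]
The propagator $W'_s(W'_r)^T$ preserves the ball. In its Dyson series, only terms of order at least $R-1$ connect $v$ to the boundary. Therefore
\[
\|\Pi_v(W_s-W'_s)\|\le L\sum_{n\ge R-1}\frac{(2L)^n}{n!}\le Le^{2eL-(R-1)}\le Le^{-2L}\le L^{-1/2}.
\]
By \eqref{eq:K}, $\Fn{K_{ij}-K'_{ij}}\le8\tau L^{-1/2}$. Lemma~\ref{lem:tree} applies to $h'$ and yields
\[
\sum_{j\sim i}\Fn{K_{ij}}^2\le128\sqrt d\,\tau+32\tau^2+\frac{128\,d\tau^2}{L}\le\frac{288\,d\tau^2}{L},
\]
where we used $\sqrt d\,\tau=d\tau^2/L$ and $L\le d$. Summing over $i$ finishes the proof.
\end{proof}

\subsection{Large-degree case}

On the complete graph there are no branches to project onto, so we choose the hoppings at random instead. The difficulty is that a learner can adapt the schedule to the hoppings. The sum rule must therefore hold for all schedules at once, including arbitrarily fast ones.

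We deal with this by writing every schedule as an average of short products, in the spirit of randomized Hamiltonian simulation \cite{Campbell,WBC}. We use two standard facts about a standard Gaussian vector $z\in\mathbb R^E$.
\begin{itemize}
\item $\EE\|A(z)\|\le C(\sqrt d+\sqrt{\log N})$ \cite[Theorem 1.1]{BvH}.
\item If $\Pr(z\in\mathcal A)\ge\frac12$, then the Euclidean distance from $z$ to $\mathcal A$ exceeds $r$ with probability at most $e^{-r^2/2}$ \cite{Ledoux}.
\end{itemize}

\begin{lemma}\label{lem:dense}
There is an absolute constant $d_0$ with the following property. Let $G$ be $d$-regular with $d\ge\max\{d_0,\log N\}$, and let $L=(d/\log d)^{1/5}$. Then there are $h^0\in[-\frac12,\frac12]^E$ and $0<\tau\le\sqrt d$ such that every $h$ with $\|h-h^0\|_\infty\le d^{-2}$ satisfies the $(Cd/L,\tau)$ sum rule.
\end{lemma}

\begin{proof}
For a suitable absolute constant $b$, the convex set $\mathcal C=\{z:\|A(z)\|\le b\sqrt d\}$ has Gaussian probability at least $0.9$. Put $\tau_0=L/\sqrt d$ and $\nu=L\sqrt d$. For block-diagonal orthogonal matrices $O_1,\dots,O_n$, set $M_e^k=O_k^TM_eO_k$ and $A^k(z)=\sum_ez_eM_e^k$. Define
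\[
P(z)=\Big(I+\frac{A^n(z)}{\nu}\Big)\cdots\Big(I+\frac{A^1(z)}{\nu}\Big),\qquad |\nabla P|^2=\sum_e\Fn{\partial_eP}^2 .
\]
Since $A^k$ is antisymmetric, each factor has norm at most $(1+b^2/L^2)^{1/2}$ on $\mathcal C$. In the first two steps we assume $n\le2L^2$, so all partial products have norm at most $C$ on $\mathcal C$. We take $d_0$ large enough that $2L^2\le d$.

\emph{Step 1: the mean for a fixed product.} We claim that
\begin{equation}\label{eq:mean}
\EE_z|\nabla P|^2\le CNL .
\end{equation}
Work with $\mathbb R^{4N}$-valued polynomials in $z$ and the Gaussian $L^2$ inner product. Multiplication by $z_e$ equals $\partial_e+\partial_e^*$, and $\mathcal N=\sum_e\partial_e^*\partial_e$ measures the Hermite degree. With $a=\sum_eM_e\partial_e$ we have $A(z)=a-a^*$.

Using $[\partial_e,\partial_f^*]=\delta_{ef}$ and $\sum_eM_eM_e^T=dI$, we obtain
\[
\|a^*v\|^2=d\|v\|^2+\sum_j\sum_{i,l\sim j}\langle\partial_{jl}v_i,\partial_{ij}v_l\rangle\le d\|v\|^2+2\langle v,\mathcal Nv\rangle ,
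\]
where $v_i$ is the $\mathbb R^4$-valued component of $v$ at site $i$. On polynomials of degree at most $d$, the operator $a^*$ thus has norm at most $\sqrt{3d}$. By duality the same holds for $a$, and so $A(z)$ has norm at most $\sqrt{12d}$ there. Conjugation by $O_k$ preserves these bounds.

Let $v^0$ be a constant unit vector, and put $v^k=(I+A^k/\nu)v^{k-1}$ and $m_k=\sum_e\|\partial_ev^k\|^2$. Antisymmetry gives $\|v^k\|^2\le(1+12/L^2)^k\le C$. Moreover,
\[
\partial_ev^k=(I+A^k/\nu)\,\partial_ev^{k-1}+M_e^kv^{k-1}/\nu .
\]
Square this identity and sum over $e$. With $v=v^{k-1}$, the two cross terms satisfy
\begin{align*}
\frac2\nu\Big|\sum_e\langle M_e^kv,\partial_ev\rangle\Big|&=\frac2\nu\big|\langle v,O_k^TaO_kv\rangle\big|\le\frac CL,\\
\frac2{\nu^2}\Big|\sum_e\langle M_e^kv,A^k\partial_ev\rangle\Big|&\le\frac{C\sqrt{m_{k-1}}}{L^2}.
\end{align*}
The two squared terms are at most $(1+12/L^2)m_{k-1}$ and $C/L^2$. Hence $m_k\le(1+C/L^2)m_{k-1}+C/L$, which gives $m_n\le CL$. Letting $v^0$ run over an orthonormal basis proves \eqref{eq:mean}.

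\emph{Step 2: all short products at once.} For any matrices $X$ and $X'$,
\[
\sum_e\Fn{XM_e^kX'}^2\le d\min\big\{\|X\|^2\Fn{X'}^2,\ \Fn{X}^2\|X'\|^2\big\}.
\]
Differentiate $\partial_eP$ in a unit direction $y$. The result is a sum of at most $n^2$ terms. Each has a prefactor $\nu^{-2}$, one factor $M_e^k$, and one factor $A^l(y)$ of Frobenius norm $\sqrt8$. So $|\nabla P|$ is Lipschitz on $\mathcal C$, with constant $Cn^2\nu^{-2}\sqrt d\le CL^2/\sqrt d$.

By \eqref{eq:mean} and Markov's inequality, the set $\mathcal A=\{z\in\mathcal C:|\nabla P|\le C\sqrt{NL}\}$ has probability at least $\frac12$. Take $r=C_1L\sqrt{N\log d}$. Outside an event of probability $e^{-r^2/2}$, every $z\in\mathcal C$ satisfies
\begin{equation}\label{eq:unif}
|\nabla P(z)|\le C\sqrt{NL}+CC_1L^3\sqrt{N\log d/d}=C(1+C_1)\sqrt{NL}.
\end{equation}

Choose a $(1/d)$-net of the orthogonal group $O(4)$ in operator norm, of size at most $(Cd)^{16}$. There are at most $\exp(CNL^2\log d)$ tuples $(O_1,\dots,O_n)$ with $n\le2L^2$ and all blocks in this net. For a large absolute constant $C_1$, a union bound gives one point $z\in\mathcal C$ at which \eqref{eq:unif} holds for all of them. Fix this $z$.

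Rounding an arbitrary tuple to the net changes each $M_e^k$ by at most $C/d$ in Frobenius norm. It changes each partial product by at most $CL/d$ in operator norm. So it changes $|\nabla P|$ by at most $C\sqrt{Nd}\,(n/\nu)L/d\le C\sqrt N$. We conclude that $|\nabla P(z)|\le C\sqrt{NL}$ for every tuple with $n\le2L^2$.

\emph{Step 3: arbitrary schedules.} Take any schedule of duration $\tau_0$. Let $s_1<\dots<s_n$ be a Poisson process of rate $\nu$ on $[0,\tau_0]$, and form $P$ from $O_{s_1},\dots,O_{s_n}$. The expected sum over $m$-point subsets of the process is $\nu^m$ times the integral over ordered times. Expanding $P$ therefore reproduces the Dyson series, so $\EE P=W_{\tau_0}$. The series converges locally uniformly for complex hoppings and may be differentiated. It follows that $\sqrt F\le\EE|\nabla P(z)|$.

The number $n$ is Poisson with mean $L^2$. For $n>2L^2$ we use the crude bound
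\[
|\nabla P(z)|\le\frac n\nu\sqrt{8|E|}\,e^{b^2n/(2L^2)}=\frac{2n\sqrt N}{L}\,e^{b^2n/(2L^2)} .
\]
We have $\EE[n^2e^{b^2n/L^2}]\le CL^4$ and $\Pr(n>2L^2)\le e^{-L^2/3}$. By the Cauchy--Schwarz inequality, these values of $n$ contribute at most $C\sqrt N$. Hence $F\le CNL=C(d/L)N\tau_0^2$ at $z$.

\emph{Step 4: rescaling.} Put $h^0=z/(2b\sqrt d)$ and $\tau=2b\sqrt d\,\tau_0=2bL$. Then $\|h^0\|_\infty\le\|A(h^0)\|\le\frac12$, and $\tau\le\sqrt d$ if $d_0$ is large. This change of time unit preserves the ratio of $F$ to the squared duration. So $h^0$ satisfies the $(Cd/L,\tau)$ sum rule.

If $\|h-h^0\|_\infty\le d^{-2}$, then $\|A(h-h^0)\|\le1/d$, and $W_s$ changes by at most $\tau/d$ in operator norm. By \eqref{eq:K}, $\sqrt F$ changes by at most $4\sqrt{N/d}\,\tau^2\le4\sqrt N\tau$. This only affects the constant.
\end{proof}

\subsection{Single-experiment case}

The sensitivity $F$ is a single-particle quantity, whereas the learner may prepare any entangled many-body state. The next lemma shows that such states gain little. Hastings and O'Donnell \cite[Appendix B]{HO} give a related comparison with Gaussian states for low-rank quartic operators. Our proof uses a reference state of maximal overlap, a device familiar from Brueckner orbitals in quantum chemistry.

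\begin{lemma}\label{lem:sos}
Every schedule of duration $t$ satisfies $\big\|\sum_e\hat K_e^2\big\|\le\frac12F+2Nt^2$.
\end{lemma}

\begin{proof}
A pure Gaussian state is a unit vector annihilated by a $2N$-dimensional space of linear combinations of the $\gamma_a$. These states form a compact set that contains the occupation basis. For complex $w$, the operator $e^{w\hat K_e}$ preserves this set up to normalization, because conjugation by it preserves the span of the $\gamma_a$.

Let $\Psi$ be a top eigenvector of $\sum_e\hat K_e^2$, with eigenvalue $\lambda$. Choose a pure Gaussian state $\phi$ that maximizes $|\langle\Psi|\phi\rangle|$. The maximum is positive. Put $\mu_{e,k}=\langle\Psi|\hat K_e^k|\phi\rangle/\langle\Psi|\phi\rangle$. Maximality gives
\[
|\langle\Psi|e^{w\hat K_e}|\phi\rangle|\le|\langle\Psi|\phi\rangle|\,\|e^{w\hat K_e}\phi\| .
\]
Taking logarithms and expanding at $w=0$,
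\[
\operatorname{Re}\Big(w\mu_{e,1}+\frac{w^2}2(\mu_{e,2}-\mu_{e,1}^2)\Big)\le(\operatorname{Re}w)\langle\hat K_e\rangle_\phi+(\operatorname{Re}w)^2\Var_\phi\hat K_e+\mathcal O(|w|^3).
\]
The first order forces $\mu_{e,1}=\langle\hat K_e\rangle_\phi$. The second order, for real $w$, then bounds $\operatorname{Re}\mu_{e,2}$. Since $\sum_e\mu_{e,2}=\lambda$, we obtain
\[
\lambda\le\sum_e\langle\hat K_e\rangle_\phi^2+2\sum_e\Var_\phi\hat K_e .
\]

For a real unit vector $x$, \eqref{eq:K} gives $\Fn{\sum_ex_eK_e}\le\sqrt8\,t$. By \eqref{eq:hatnorm}, the first sum is at most $2Nt^2$. For the second, let $\Gamma$ be the covariance matrix of $\phi$, which is orthogonal. Wick's theorem gives
\[
\Var_\phi\hat K=\tfrac18\big(\Fn{K}^2-\tr(K\Gamma K\Gamma)\big)\le\tfrac14\Fn{K}^2 ,
\]
which completes the proof.
\end{proof}

A Cram\'er--Rao argument based on this lemma would stop at $\sqrt d/\eps$. It misses the fact that even a very long experiment reveals only $\mathcal O(N)$ bits. The following lemma accounts for both limits. We write $S(\cdot\|\cdot)$ for the quantum relative entropy, and $U(h)$ for $U_t$ at hoppings $h$.

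\begin{lemma}\label{lem:info}
Let $G$ be $d$-regular, and let $\kappa\ge1$, $0<\tau\le\sqrt d$ and $\eps\le d^{-2}$. Suppose that every $h$ with $\|h-h^0\|_\infty\le12\eps$ satisfies the $(\kappa,\tau)$ sum rule. Consider an experiment of duration $t$ with pure input $\psi$, and let $\rho_x$ be its output state at hoppings $x$ and $\xi=0$. There are states $\sigma_y$, not depending on $x$, such that
\[
\EE_\zeta\,S(\rho_x\|\sigma_{x+\zeta})\le CN\sqrt\kappa\,\eps t\qquad\text{whenever }\|x-h^0\|_\infty\le6\eps .
\]
Here $\zeta$ is uniform on $[-6\eps,6\eps]^E$.
\end{lemma}

\begin{proof}
If $t=0$, take $\sigma_y=|\psi\rangle\langle\psi|$. Assume from now on that $t>0$.

\emph{Step 1: the reference states.} Let $\mathcal V_k$ be the span of all products of at most $k$ Majorana operators applied to $\psi$, and let $\mathcal V_{-1}=\{0\}$. We work in $\mathcal V_{4N}$, which is invariant under all system operators. Let $D$ act as multiplication by $k$ on $\mathcal V_k\ominus\mathcal V_{k-1}$. This space has dimension at most $\binom{4N}k$, so $\log\tr e^{-\beta D}\le4Ne^{-\beta}$.

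For $\beta\ge0$, put $\sigma_y=U(y)e^{-\beta D}U(y)^\dagger/\tr e^{-\beta D}$. Then
\begin{equation}\label{eq:rel}
S(\rho_x\|\sigma_y)\le\beta f(y)+4Ne^{-\beta},\qquad f(y)=\tr\big(\rho_xU(y)DU(y)^\dagger\big).
\end{equation}
Since $D\psi=0$, we have $f(x)=0$.

A Hermitian quadratic operator $X$ maps $\mathcal V_k$ into $\mathcal V_{k+2}$, so it changes the value of $D$ by at most two. Consequently,
\[
[D,X]=\sum_{|m|\le2}\frac m{2\pi}\int_0^{2\pi}e^{-\ii m\theta}e^{\ii\theta D}Xe^{-\ii\theta D}\,d\theta .
\]
Taking the commutator with $D$ thus increases the operator norm by a factor of at most $6$. The same holds for the norm $\|\sum_eX_e^\dagger X_e\|^{1/2}$ of a tuple of such operators.

\emph{Step 2: second derivatives of $f$.} By \eqref{eq:K},
\[
\partial_e^2(UDU^\dagger)=-U\big([\hat K_e,[\hat K_e,D]]+\ii[\partial_e\hat K_e,D]\big)U^\dagger .
\]
Both $\hat K_e$ and $\partial_e\hat K_e$ are Hermitian and quadratic. For any weights $w_e\in[0,1]$, Step 1 and the operator Cauchy--Schwarz inequality give
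\begin{equation}\label{eq:lap}
\Big|\sum_ew_e\partial_e^2f\Big|\le12\Big\|\sum_e\hat K_e^2\Big\|+6\Big\|\sum_ew_e\partial_e\hat K_e\Big\| .
\end{equation}
We bound the right side at any point within $12\eps$ of $h^0$ in the maximum norm. With $Z_e(s)=U_s^\dagger\hat M_e(s)U_s$, we have
\[
\hat K_e=\int_0^tZ_e(s)\,ds,\qquad \partial_e\hat K_e=\ii\iint_{s'<s}[Z_e(s'),Z_e(s)]\,ds'\,ds .
\]

Cut $[0,t]$ into windows $I$ of length $\tau$ and one remainder of length at most $\bar t=\min\{t,\tau\}$. Define
\[
\alpha_I=\Big\|\sum_e\Big(\int_IZ_e(s)\,ds\Big)^2\Big\|^{1/2},\qquad \alpha=\sum_I\alpha_I .
\]
The restriction of a schedule to a window is again a schedule. Its generators are the operators $\int_IZ_e$, up to a common unitary conjugation. Lemma~\ref{lem:sos} and the sum rule give $\alpha_I^2\le3\kappa N\tau^2$ for a full window. For the remainder, $\|Z_e\|=2$ gives $\alpha_I^2\le2Nd\,\bar t^{\,2}$. Hence
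\[
\Big\|\sum_e\hat K_e^2\Big\|\le\alpha^2\le6\kappa Nt^2+4Nd\,t\bar t .
\]
In $\sum_ew_e\partial_e\hat K_e$, pairs of times in different windows contribute at most $2\sum_{I'<I}\alpha_{I'}\alpha_I\le\alpha^2$ in norm. Pairs in the same window contribute at most $8|E|\cdot t\bar t/2=2Nd\,t\bar t$. So \eqref{eq:lap} is at most $CN(\kappa t^2+d\,t\bar t)$.

\emph{Step 3: averaging.} For $0\le p\le1$, integration by parts in each $\zeta_e$ gives
\[
\frac d{dp}\EE f(x+p\zeta)=\frac p2\,\EE\sum_e(36\eps^2-\zeta_e^2)\,\partial_e^2f(x+p\zeta).
\]
Together with Step 2 and $f(x)=0$, this shows that
\[
\EE f(x+\zeta)\le CNu,\qquad u=u_1+u_2,\quad u_1=\kappa\eps^2t^2,\quad u_2=d\eps^2t\bar t .
\]
Choose $\beta=\max\{0,\log(1/u)\}$, which does not depend on $x$. For $u<1$ we have $u\log(e/u)\le Cu^{3/4}$. Thus \eqref{eq:rel} yields
\[
\EE_\zeta S(\rho_x\|\sigma_{x+\zeta})\le CN\min\{1,u^{3/4}\}\le CN\big(u_1^{1/2}+u_2^{3/4}\big).
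\]
Finally, $\bar t\le t^{1/3}\tau^{2/3}$ implies $u_2^{3/4}\le\eps t\,(\eps\tau d^{3/2})^{1/2}\le\eps t$.
\end{proof}

\subsection{Multiple-experiment case}

To add up the information over adaptive experiments, we condition on a noisy copy of the hoppings. This is a side-information argument of the kind common in converse bounds. The learner never sees the noise, so the noise stays independent of every choice the learner makes.

\begin{lemma}\label{lem:transfer}
Let $G,h^0,\kappa,\tau,\eps$ be as in Lemma~\ref{lem:info}. Suppose that an on-site protocol achieves $\Pr(|\hat h_e-h_e|<\eps)\ge\frac23$ for each $e$, whenever $\xi=0$ and $\|h-h^0\|_\infty\le6\eps$. Then $T\ge d/(C\sqrt\kappa\,\eps)$.
\end{lemma}

\begin{proof}
Enlarging the ancilla, we may assume that all inputs are pure. Draw the true hoppings $x$ uniformly from $h^0+[-6\eps,6\eps]^E$. Draw $\zeta$ independently as in Lemma~\ref{lem:info}, and put $y=x+\zeta$. Let $Y$ be the transcript of the protocol, including its private randomness. We bound the conditional mutual information $I(x;Y\mid y)$ from both sides.

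Given $y$, the coordinates $x_e$ are independent. Hence $I(x;Y\mid y)\ge\sum_eI(x_e;Y\mid y)$. The joint density of $(x_e,y_e)$ is at most $(12\eps)^{-2}$, and $y_e$ ranges over an interval of length $24\eps$. An estimate that is independent of $x_e$ given $y$ therefore succeeds with probability at most $24\eps\cdot2\eps/(12\eps)^2=\frac13$. The protocol succeeds with probability at least $\frac23$. By data processing, $I(x_e;Y\mid y)$ is at least the relative entropy between Bernoulli laws with these two parameters, which is $\frac13\log2$. Thus
\[
I(x;Y\mid y)\ge\frac{\log2}{6}\,Nd .
\]

For the upper bound, let $\mathsf P_x$ be the law of $Y$. Let $\mathsf Q_y$ be the law obtained by running the same protocol, but measuring the state $\sigma_y$ of Lemma~\ref{lem:info} in each experiment. Let the superscript $k$ refer to the $k$-th experiment, and let $t_k$ be its duration. The variational characterization of mutual information, the chain rule and data processing give
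\[
I(x;Y\mid y)\le\EE\,\mathrm{KL}(\mathsf P_x\|\mathsf Q_y)\le\EE\sum_kS\big(\rho_x^{k}\,\|\,\sigma_{x+\zeta}^{k}\big).
\]
The last expectation is under the true law, where $\zeta$ is independent of $(x,Y)$. We may therefore average each term over $\zeta$ first. Lemma~\ref{lem:info} then gives
\[
I(x;Y\mid y)\le CN\sqrt\kappa\,\eps\;\EE\sum_kt_k\le CN\sqrt\kappa\,\eps T .
\]
Comparing the two bounds proves the lemma.
\end{proof}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that the following statements hold.
\begin{enumerate}
\item Let $G$ have maximum degree $d\ge1$, and let $0<\eps\le1$ and $0<\eta\le\frac12$. Algorithm~\ref{alg} is an on-site protocol that estimates each $h_{ij}$ and each $\xi_i$ to precision $\eps$ with probability at least $1-\eta$, using
\[
T\le Cd\,\eps^{-1}\log\eta^{-1}.
\]
\item Let $G$ be $d$-regular with $d\ge2$ and girth $g$, and let $0<\eps\le1/(48d^2)$. Suppose that an on-site protocol achieves $\Pr(|\hat h_e-h_e|<\eps)\ge\frac23$ for each edge $e$ and every Hamiltonian \eqref{eq:H} with $\xi=0$. Then
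\[
T\ge\frac{\sqrt{d\min\{d,g\}}}{C\eps}.
\]
\item Under the assumptions of part 2, if also $d\ge\log N$, then
\[
T\ge\frac{d^{3/5}}{C(\log d)^{1/10}\,\eps}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For part 2, take $h^0_e=\frac34$ for all $e$. Since $12\eps\le\frac14$, Lemma~\ref{lem:girth} applies to every $h$ within $12\eps$ of $h^0$, with $\kappa=Cd/\min\{d,g\}$ and $\tau\le\sqrt d$. Lemma~\ref{lem:transfer} gives the bound.

For part 3, the case $d<d_0$ follows from part 2. Otherwise, take $h^0$ and $\tau$ from Lemma~\ref{lem:dense}. Since $12\eps\le d^{-2}$, Lemma~\ref{lem:transfer} applies with $\kappa=Cd/L$ and gives $T\ge\sqrt{dL}/(C\eps)$. In both parts, all hoppings used lie in $[-1,1]$.

It remains to prove part 1. Under the random layer of Algorithm~\ref{alg}, a hopping term between different blocks $B$ and $B'$ acquires the factor $e^{\pm\ii(\theta_B-\theta_{B'})}$, which has mean zero. All other terms are unchanged. The averaged Hamiltonian is thus the sum of the restrictions of $H$ to the blocks. As the number of insertions grows, the averaged channel converges to the evolution under this Hamiltonian, uniformly over bounded $H$ \cite{Campbell}. We use enough insertions that all outcome probabilities are within $1/20$ of their limits.

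The signals are those of \cite{NLY}. On a pair $\{i,j\}$, apply $c_{i\uparrow}^\dagger$ or $(c_{i\uparrow}^\dagger-\ii c_{j\uparrow}^\dagger)/\sqrt2$ to the vacuum, and measure $n_{i\uparrow}$ after time $t$. The two success probabilities are $\frac12(1+\cos\omega t)$ and $\frac12(1+\sin\omega t)$, with $\omega=2h_{ij}$. On a single site, prepare $(|\mathrm{vac}\rangle+|{\uparrow\downarrow}\rangle)/\sqrt2$ or $(|\mathrm{vac}\rangle+\ii|{\uparrow\downarrow}\rangle)/\sqrt2$, and project onto the first of these states. This gives the same probabilities with $\omega=\xi_i$.

Robust phase estimation \cite{KLY,NLY} recovers any $|\omega|\le2$ to error less than $\pi/(3\cdot2^m)$ from estimates of $e^{\ii2^k\omega}$, $0\le k\le m$, each with error less than $\sqrt3/2$. Take $m=\lceil\log_2(2/\eps)\rceil$. By Hoeffding's inequality, $C(\log\eta^{-1}+m-k)$ repetitions at time $2^k$ make the $k$-th estimate fail with probability at most $\eta\,2^{-(m-k+1)}$. These probabilities sum to at most $\eta$. The time for one matching is
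\[
C\sum_{k=0}^m2^k(\log\eta^{-1}+m-k)\le C\eps^{-1}\log\eta^{-1},
\]
and there are at most $d+2$ matchings.
\end{proof}

\begin{remark}
The linear law also holds for typical regular graphs. Suppose that the ball of radius $d+2$ induces a tree around all but $N/d$ sites. The proof of Lemma~\ref{lem:girth} applies at those sites with $\ell=d$ and $R=d+1$, and each exceptional site contributes at most $8d\tau^2$. So $T\ge d/(C\eps)$ still holds. For fixed $d\ge3$, a uniformly random $d$-regular graph has this property with probability tending to one as $N\to\infty$, because its expected number of cycles of each fixed length stays bounded \cite{Bollobas}.
\end{remark}

\section{Conclusion and discussion}

For on-site Gaussian protocols and $\eps\le1/(48d^2)$, the worst-case evolution time for learning the Fermi-Hubbard model on graphs of degree $d$ is $\Theta(d/\eps)$. The factor $d^2$ in \cite{NLY} can thus be lowered to $d$ and no further. Entangled initial states, joint measurements, faster pulses and classical adaptivity improve this by at most a constant. The lower bound already holds for noninteracting models whose hoppings are within $6\eps$ of a known uniform value.

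The tight bound uses locally tree-like graphs, whose size is at least exponential in $d$. For all-to-all hopping on $N$ sites, our results place the optimal time between $\tilde\Omega(N^{3/5}/\eps)$ and $\mathcal O(N/\eps)$. We do not know the true exponent, and we have no reason to expect $3/5$ to be sharp.

Several kinds of control are outside our analysis. Pulses that couple different sites can violate the sum rule, as explained in Remark~\ref{rem:cancel}. Non-Gaussian on-site gates, such as a tunable interaction, take the dynamics out of the free-Fermion setting. It would be useful to know whether such gates alone can beat the linear law, and whether the law persists when the interactions $\xi_i$ are promised to be nonzero.

\end{document}
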